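# Sharp limits on the number of independent covariates in hazard regression using Bernstein polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bernstein polynomial model of order $m$ for the conditional hazard given $d$ continuous covariates has $m^{d+1}$ nonnegative coefficients. We ask how many right-censored observations $n$ are needed to fit it consistently, both at the sampled covariates and at new ones. Let $m$ be fixed, let $d\to\infty$, and let the covariates be i.i.d. with a logarithmic moment condition. Suppose that the true hazard belongs to the model and is bounded away from zero and infinity, and that the chance of complete follow-up is bounded away from zero. Then (i) maximum likelihood is consistent if and only if $(\log n-\kappa d)/\sqrt d\to\infty$, for an explicit $\kappa<\log m$; (ii) a fixed upper bound on the coefficients replaces $\kappa$ by a strictly smaller mutual information, provided the true coefficients respect the bound and stay away from zero; (iii) for a known covariate law, some estimator is uniformly consistent if and only if $\log d=o(\log n)$. For uniform covariates and $m=2$, the bound in (ii) doubles the admissible number of covariates to first order.

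*Keywords:* Bernstein polynomials; Censored data; Curse of dimensionality; Data depth; Phase transition; Sieve

## 1. Introduction

When survival curves cross, the proportional hazards model of Cox (1972) does not apply, and one option is to model the whole conditional hazard. Osman and Ghosh (2012) did so with a product of Bernstein polynomials in time and in one continuous covariate. The coefficients are nonnegative and the log-likelihood is concave. They remarked that a multivariate Bernstein polynomial could accommodate more covariates, and they counted the resulting number of parameters as a drawback. Their paper also contains two versions of the estimator. It is computed over all nonnegative coefficients, while its asymptotic theory confines the coefficients to a bounded interval. How many covariates can the method actually carry, and does it matter which version is used?

Likelihood and Bayesian methods based on Bernstein polynomials have been studied by Ghosal (2001), Chang et al. (2005) and Guan (2016), and in several variables by Wang and Guan (2019). In all of this work the dimension is fixed. It is also known that nonnegativity can take the place of a penalty; see Meinshausen (2013) and Slawski and Hein (2013) for least squares, and Han et al. (2026) for Gaussian mixtures. For mixtures over a large dictionary, Rakhlin et al. (2005) and Dalalyan and Sebbar (2017) obtained risk bounds that are logarithmic in the size of the dictionary. Their constants depend on the ratio of the upper and lower bounds of the dictionary functions. Here that ratio is exponential in $d$ or infinite, so bounds of this kind do not locate a threshold.

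Sharp thresholds are known in other problems. Candès and Sur (2020) found one for the existence of the logistic maximum likelihood estimator, with $d$ proportional to $n$. The work closest to ours has $n$ exponential in $d$. Dyer et al. (1992) combined half-space depth with large deviations to find when a random polytope fills the cube. Biroli and Mézard (2024) showed that a kernel density estimator passes through the phases of the random energy model of Derrida (1981), and Lucibello and Mézard (2024) used that model for associative memories. The last two papers analyze explicit sums of kernels placed at the data. In our problem the weights of exponentially many kernels are chosen by the likelihood.

In this paper we obtain necessary and sufficient conditions for consistency. For fixed $m$, i.i.d. covariates and a correctly specified hazard, under the conditions of Section 3, they are as follows.

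| Estimator | Consistent if and only if | Critical $n$ for $m=2$, uniform covariates |
|---|---|---|
| Maximum likelihood, nonnegative coefficients | $(\log n-\kappa d)/\sqrt d\to\infty$ | about $(4/e)^d$ |
| Maximum likelihood, bounded coefficients | $(\log n-\mathcal I d)/\sqrt d\to\infty$ | about $(2/\sqrt e)^d$ |
| Best estimator, uniformly over bounded hazards | $\log n/\log d\to\infty$ | beyond every power of $d$ |

Here $0<\mathcal I<\kappa<\log m$. Both versions of the estimator therefore tolerate polynomially more coefficients than subjects, and both need exponentially more subjects than the model itself requires. To our knowledge these are the first sharp results for Bernstein likelihood estimation in growing dimension.

Three ideas in the proofs are borrowed. The use of a depth follows Dyer et al. (1992). The truncation that produces $\mathcal I$ is the soft covering argument of Wyner (1975) and Han and Verdú (1993). Approximation by low-order interactions goes back to Linial et al. (1993).

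Section 2 describes the model and the depth. Section 3 states the results, Section 4 evaluates the constants, and Section 5 discusses limitations. The proofs are in Appendix A.

## 2. Conditional hazard model with many continuous covariates

### 2.1. The model and the two estimators

We observe $n$ independent copies $(X_i,\Delta_i,Z_i)$ of $(X,\Delta,Z)$. Here $X=\min(T,W)$ and $\Delta=1(T\le W)$, where $T$ is the event time and $W$ the censoring time. The covariate vector $Z=(Z^{(1)},\dots,Z^{(d)})$ has been mapped into $(0,1)^d$ by a fixed transformation, and follow-up ends at time 1. The true conditional hazard is $h_0(t|z)$.

For $m\ge2$ and $k=1,\dots,m$, put
$$B_k(x)=\binom{m-1}{k-1}x^{k-1}(1-x)^{m-k},\qquad g_k=mB_k,\qquad G_k(t)=\int_0^tg_k=P\{\mathrm{Bin}(m,t)\ge k\}.$$
For $j\in\{1,\dots,m\}^d$ let $b_j(z)=\prod_{r=1}^dB_{j_r}(z_r)$, so that $\sum_jb_j=1$. The hazard and the cumulative hazard are modeled as
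$$h(t|z)=\sum_{k,j}\gamma_{kj}g_k(t)b_j(z),\qquad H(t|z)=\sum_{k,j}\gamma_{kj}G_k(t)b_j(z),\qquad \gamma_{kj}\ge0.\tag{1}$$
There are $N=m^{d+1}$ coefficients. For $d=1$ this is model (8) of Osman and Ghosh (2012). The log-likelihood is
$$l_n(h)=\sum_{i=1}^n\ell_i(h),\qquad \ell_i(h)=\Delta_i\log h(X_i|Z_i)-H(X_i|Z_i).$$
Let $\hat h$ be any measurable maximizer over $\gamma\in[0,\infty)^N$, with coefficients $\hat\gamma$ and cumulative hazard $\hat H$. Let $\hat h_L$ be any measurable maximizer over $\gamma\in[0,L]^N$.

**Remark 1.** A maximizer exists, because $\sum_iG_k(X_i)b_j(Z_i)>0$ for all $k,j$. Moreover, some maximizer over $[0,\infty)^N$ has at most $n$ nonzero coefficients. To find one, keep the values $\hat h(X_i|Z_i)$ at the events fixed and minimize $\sum_iH(X_i|Z_i)$. This is a linear program with at most $n$ equality constraints, and it has a basic optimal solution. We call such a maximizer *sparse*.

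For an estimator $\tilde h$ and an independent new covariate vector $Z$, define
$$e(z)=\min\Big\{1,\int_0^1|\tilde h(t|z)-h_0(t|z)|\,dt\Big\},\qquad R_{\rm fit}=E\,\frac1n\sum_{i=1}^ne(Z_i),\qquad R_{\rm new}=E\,e(Z).$$
The quantity $e(z)$ bounds the uniform error of the survival curve at $z$. We call $\tilde h$ *consistent* if $R_{\rm fit}+R_{\rm new}\to0$.

### 2.2. The depth of a covariate vector

Define
$$D(z)=\min_jE\min\Big\{1,\frac{b_j(Z)}{b_j(z)}\Big\}.\tag{2}$$
Roughly, $nD(z)$ is the least number of other subjects whose hazard must rise when the hazard at $z$ is raised. Since $\log b_j(z)$ is affine in the variables $\log z_r$ and $\log(1-z_r)$, $D$ is a smoothed half-space depth over finitely many directions.

## 3. Asymptotic properties

The order $m$, the dimension $d$ and the law of the data may depend on $n$ unless stated otherwise. The constant $c_0\in(0,1)$ is fixed.

(I) $T$ and $W$ are independent given $Z$, $0<W\le1$, and $P(W=1|Z)\ge c_0$.

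(II) $c_0\le h_0(t|z)\le1/c_0$ on $[0,1]\times(0,1)^d$.

Let $K(h)=E\{\ell_1(h_0)-\ell_1(h)\}$, and let $K_n$ be the infimum of this Kullback–Leibler divergence over model (1). The first result holds for every law of $Z$.

**Theorem 1** (Depth criterion). *Suppose that (I) and (II) hold.*

*(i) There is a constant $C$, depending only on $c_0$, such that for every $\delta\in(0,1]$ the estimator $\hat h$ satisfies*
$$R_{\rm fit}+R_{\rm new}\le C\Big\{\Big(\frac{m\log N}{n\delta}\Big)^{1/2}+P\{D(Z)<\delta\}\log m+K_n\Big\}^{1/2}.$$

*(ii) If $\limsup_nP\{nD(Z)\le\eta_n\}>0$ for some $\eta_n\to0$, then $R_{\rm fit}$ does not tend to zero for $\hat h$.*

The sharp thresholds need two more conditions.

(III) The order $m\ge2$ is fixed, $d\to\infty$, and $h_0$ belongs to model (1).

(IV) The coordinates of $Z$ are i.i.d. with a fixed nonatomic law $\mu$ on $(0,1)$, and $\int\log^2\{x(1-x)\}\,d\mu<\infty$.

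With $\pi_k=\int B_k\,d\mu$, put
$$\psi_s(x)=\max_k\log\frac{B_k(x)^s}{\int B_k^s\,d\mu},\qquad \kappa=\max_{0\le s\le1}\int\psi_s\,d\mu,\qquad \mathcal I=\int\sum_kB_k\log\frac{B_k}{\pi_k}\,d\mu.\tag{3}$$
Thus $\mathcal I$ is the mutual information between $x\sim\mu$ and a $\mathrm{Bin}(m-1,x)$ variable. We have
$$0<\mathcal I<\int\psi_1\,d\mu\le\kappa<\log m.$$
The first two inequalities hold because the probability vectors $(B_k(x))_k$ and $(\pi_k)_k$ agree for at most one $x$. For the last, replace the maximum over $k$ by a sum inside the logarithm and apply Jensen's inequality.

**Theorem 2** (Nonnegative coefficients). *Suppose that (I)–(IV) hold.*

*(i) $\hat h$ is consistent if and only if $(\log n-\kappa d)/\sqrt d\to\infty$.*

*(ii) If $(\log n)/d$ has a limit in $(0,\kappa)$ and $\hat h$ is sparse, then $\hat H(1|Z)\to0$ in probability for a new $Z$.*

In case (ii) the fitted model predicts that a new subject will survive the whole study, whatever the true hazard.

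**Theorem 3** (Bounded coefficients). *Suppose that (I)–(IV) hold and that the coefficients of $h_0$ lie in $[a,L]$, for fixed $0<a\le L<\infty$. Then $\hat h_L$ is consistent if and only if $(\log n-\mathcal Id)/\sqrt d\to\infty$.*

This threshold does not depend on $L$. If $(\log n)/d$ has a limit in $(\mathcal I,\kappa)$, then any fixed bound that covers the true coefficients turns the collapse of Theorem 2(ii) into consistency.

Next let $\mathcal H$ be the set of all hazards in model (1) that satisfy (II).

**Theorem 4** (Arbitrary estimators). *Suppose that (III) and (IV) hold, with $\mu$ and $c_0$ known. There is an estimator that is consistent uniformly over $h_0\in\mathcal H$ and over censoring laws satisfying (I) if and only if $\log d=o(\log n)$.*

Theorem 1 also covers a growing order, dependent covariates, and hazards outside the model.

**Corollary 1** (Growing order). *Suppose that (I) and (II) hold, that $m,d\to\infty$, and that $K_n\to0$. Let $Z$ have a density between $C_0^{-d}$ and $C_0^d$ on $(0,1)^d$, for a fixed $C_0$. For every fixed $\eta>0$, $\hat h$ is consistent if $m^d\le n^{2-\eta}$ and inconsistent if $m^d\ge n^{2+\eta}$.*

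The critical number of coefficients is then $n^{2+o(1)}$. The condition $K_n\to0$ holds, for example, when $h_0$ is a fixed uniformly continuous function of time and finitely many covariates.

## 4. Numerical examples

The values in this section are evaluations of (3) for $m=2$. They are not simulation results.

### 4.1. Symmetric covariates

If $\mu$ is symmetric about $1/2$, then
$$\int\psi_s\,d\mu=s\int\log\max(x,1-x)\,d\mu-\log\int x^s\,d\mu .$$
This is concave in $s$. Its derivative at $s=1$ is $\int\{\log\max(x,1-x)-x\log x-(1-x)\log(1-x)\}\,d\mu\ge0$. Hence $\kappa=\int\log\{2\max(x,1-x)\}\,d\mu$.

For the uniform law on a centered interval of length $w$, this gives
$$\kappa=\frac{1+w}{w}\log(1+w)-1,\qquad \mathcal I=\sum_{k\ge1}\frac{w^{2k}}{(2k-1)2k(2k+1)}.$$

| $w$ | $\kappa$ | $\mathcal I$ | Critical $d/\log n$ for $\hat h$ | Critical $d/\log n$ for $\hat h_L$ |
|---|---|---|---|---|
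| 1 | 0.3863 | 0.1931 | 2.59 | 5.18 |
| 0.634 | 0.2655 | 0.0701 | 3.77 | 14.3 |
| 0.25 | 0.1157 | 0.0105 | 8.64 | 95.4 |

For $w=1$ we have exactly $\kappa=2\log2-1=2\mathcal I$. The two estimators then carry about $n^{1.79}$ and $n^{3.59}$ coefficients. The second row corresponds to padding the range of a uniform covariate by one standard deviation on each side, as Osman and Ghosh (2012) do. As $w\to0$, the ratio $\kappa/\mathcal I$ tends to infinity.

### 4.2. Skewed covariates

The maximum over $s$ in (3) cannot be dropped. Let $\mu=\mathrm{Beta}(\alpha,1)$ with $\alpha\le1$, so that $\pi_2=\alpha/(1+\alpha)$. Since $\mu(x>\pi_2)\le\alpha\log(1/\pi_2)$,
$$\int\psi_1\,d\mu\le\alpha+\alpha\log^2(1+1/\alpha),$$
which tends to zero with $\alpha$. On the other hand, $x^\alpha$ is uniform under $\mu$, and $\psi_\alpha(x)\ge\log_+(2x^\alpha)+\alpha\log(1-x)$. Hence $\kappa\ge\log2-\frac12-\alpha$.

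A very skewed covariate is therefore almost free for $\hat h_L$, while it multiplies the critical sample size of $\hat h$ by more than 1.2. The optimization over $s$ is the one familiar from the frozen phase of the random energy model.

## 5. Conclusions and discussions

Under (I)–(IV), each additional covariate multiplies the number of coefficients by $m$, but to leading order it multiplies the sample size needed by $\hat h$ only by $e^\kappa$. Under the assumptions of Theorem 3, a bound on the coefficients lowers this factor to $e^{\mathcal I}$. Neither constant depends on the true hazard or on the censoring law. Theorem 4 shows that the exponential cost belongs to these two estimators and can be avoided within the same model.

Several limitations remain. The necessity statements in Theorems 2(i) and 3 are proved through the fitted curves of the sampled subjects. For new subjects, we prove failure of maximum likelihood only in the setting of Theorem 2(ii), or in the worst-case sense of Theorem 4. The estimator in Theorem 4 maximizes the likelihood over a large finite set, and we make no claim about its computation. Finally, the transition has width $\sqrt d$ on the scale of $\log n$, so it will be gradual for moderate $d$.

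## Appendix A

Positive constants $c,C$ may change from line to line. In Lemma 1 and Theorem 1(i) they depend only on $c_0$. Elsewhere they may depend on all quantities held fixed.

Put $c_1=c_0e^{-1/c_0}$. By (I) and (II), $y(t|z)=P(X\ge t|Z=z)\ge c_1$ on $[0,1]$. Given $Z$, the observed event times have subdensity $yh_0\in[c_0c_1,1/c_0]$. Let $O=\{i:X_i=1\}$. Subjects in $O$ are almost surely censored, and $P(i\in O|Z_i)\ge c_1$.

Let $P_n$ be the empirical measure and let $\sigma_i$ be independent random signs. We use the following standard facts, in which $f_i$ is the value of $f$ at the $i$th observation.

- **T1** (Symmetrization and contraction). $E\sup_f|(P_n-P)f|\le2E\sup_f|n^{-1}\sum\sigma_if_i|$. Applying to each $f_i$ an $M$-Lipschitz map that fixes zero increases the last expectation by a factor of at most $2M$ (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12).
- **T2** (Finite classes). For $M$ functions bounded by $B$ with second moments at most $v$, $E\max_f|n^{-1}\sum\sigma_if_i|\le C[\{v\log(1+M)/n\}^{1/2}+B\log(1+M)/n]$ (van der Vaart, 1998, Lemma 19.33).
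- **T3** (Chernoff). A sum of independent $[0,1]$-valued variables with total mean $\lambda$ falls below $\lambda/2$ with probability at most $e^{-\lambda/8}$.
- **T4** (Varshamov–Gilbert and Fano). For $M\ge8$, the cube $\{-1,1\}^M$ contains at least $2^{M/8}$ points at mutual Hamming distance at least $M/8$. Among $M'$ laws with mutual Kullback–Leibler divergences at most $K$, every test has average error at least $1-(K+\log2)/\log M'$ (Tsybakov, 2009, Chapter 2).

We also need three properties of the model. First, $xg_k(x)=k\binom mkx^k(1-x)^{m-k}\le mG_k(x)$. So every hazard in (1) satisfies
$$x\,h(x|z)\le mH(x|z).\tag{A.1}$$
Second, optimality of $\hat h$ among its positive multiples gives
$$\sum_i\hat H(X_i|Z_i)=\sum_i\Delta_i.\tag{A.2}$$
Third, the derivative of $l_n$ in $\gamma_{kj}$ is nonpositive at $\hat\gamma$:
$$\sum_l\frac{\Delta_lg_k(X_l)b_j(Z_l)}{\hat h(X_l|Z_l)}\le\sum_lG_k(X_l)b_j(Z_l).$$
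Let $j$ be the first index attaining the minimum in $D(Z_i)$, and put $\xi_i=\sum_{l\ne i}b_j(Z_l)/b_j(Z_i)$. Keeping only the term $l=i$ on the left, we get
$$\hat h(X_i|Z_i)\ge\max_k\frac{g_k(X_i)}{G_k(X_i)+\xi_i}\quad\text{if }\Delta_i=1.\tag{A.3}$$
By subadditivity of $\min(1,\cdot)$,
$$E\{\min(1,\xi_i)\mid X_i,\Delta_i,Z_i\}\le nD(Z_i).\tag{A.4}$$

For a class $\mathcal F$ of functions $f(t,z)$, let $\mathcal R(\mathcal F)$ be the supremum of $E\sup_{f\in\mathcal F}|n^{-1}\sum_i\sigma_if(V_i,Z_i)|$ over all i.i.d. pairs $(V_i,Z_i)$ of the following kind. The variable $Z_i$ has the covariate law, and $V_i\in[0,1]\cup\{\infty\}$ has conditional density at most $1/c_0$ on $[0,1]$. We set $f(\infty,z)=0$. All classes below are compact subsets of finite-dimensional spaces of bounded functions.

**Lemma 1.** *Assume (I) and (II). Fix a set $A$ with $p=P(Z\notin A)$, a class $\mathcal F$ of functions vanishing for $z\notin A$, and a hazard $h^*$. If an estimator $\tilde h$ lies in model (1) and satisfies $l_n(\tilde h)\ge l_n(h^*)$, then*
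$$R_{\rm fit}+R_{\rm new}\le C\{\mathcal R(\mathcal F)+n^{-1/2}+p\log m+K(h^*)\}^{1/2}+2P(\tilde h1_A\notin\mathcal F).$$

**Proof.** We may assume $K(h^*)<\infty$. For $f\in\mathcal F$, put $u=f-h_01_A$ and
$$F_1=\frac{\Delta u(X,Z)}{h_0(X|Z)}-\int_0^Xu(t,Z)\,dt,\qquad F_2=\frac{\Delta|u(X,Z)|}{h_0(X|Z)},\qquad F_3=\int_0^1|u(t,Z)|\,dt.$$
Then $PF_1=0$ and $PF_2=E\int|u|y\,dt\ge c_1PF_3$.

Let $\Xi_0$ be the supremum of $|(P_n-P)F_q|$ over $f\in\mathcal F$ and $q=1,2,3$. We bound its mean by T1. For the terms containing $\Delta$, take $V=X$ if $\Delta=1$ and $V=\infty$ otherwise. Write the integrals as expectations over an independent uniform $V$, and use Jensen's inequality. The fixed function $h_01_A$ contributes at most $Cn^{-1/2}$. Hence
$$E\,\Xi_0\le C\{\mathcal R(\mathcal F)+n^{-1/2}\}.$$

Suppose now that $f=\tilde h1_A\in\mathcal F$. Let $x_i=u(X_i,Z_i)/h_0(X_i|Z_i)$ and $\phi(x)=x-\log(1+x)$. If $Z_i\in A$, then
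$$\ell_i(\tilde h)-\ell_i(h_0)=F_{1,i}-\Delta_i\phi(x_i).$$
If $Z_i\notin A$, then $x_i=F_{1,i}=0$, and (A.1) gives $\ell_i(\tilde h)-\ell_i(h_0)\le\Delta_i\log(m/X_i)+C$. Therefore $n^{-1}\sum\Delta_i\phi(x_i)\le\Xi$, where
$$\Xi=\Xi_0+P_n\big[1(Z\notin A)\{\Delta\log(m/X)+C\}\big]+n^{-1}\{l_n(h_0)-l_n(h^*)\}_+.$$
The middle term has mean at most $Cp\log m$. A likelihood ratio has mean at most one, so $E\{l_n(h^*)-l_n(h_0)\}_+\le1$. The last term therefore has mean at most $K(h^*)+1/n$.

We have $\phi(x)\ge\min(x^2,|x|)/4$ for $x>-1$, so $|x|\le2\phi(x)^{1/2}+4\phi(x)$. Thus $P_nF_2\le2\Xi^{1/2}+4\Xi$. It follows that $PF_3$ and $P_nF_3$ are both at most $C(\Xi^{1/2}+\Xi)$. Finally, $e(Z)\le F_3+1(Z\notin A)$. Take expectations, and use $R_{\rm fit}+R_{\rm new}\le2$ to absorb the linear term. ∎

**Proof of Theorem 1.** (i) Let $A=\{z:D(z)\ge\delta\}$ and $\varepsilon=\{m\log N/(n\delta)\}^{1/2}$. We may assume that $A$ is nonempty and that $\varepsilon$ is below a small constant, since otherwise the bound is trivial. Define
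$$\beta_j=\sup_{z\in A}b_j(z),\qquad v_j=\min(1,b_j/\beta_j),\qquad \rho_j=Ev_j(Z).$$
By (2) and dominated convergence, $\rho_j\ge\delta$. With $\hat\lambda_{kj}=\hat\gamma_{kj}\beta_j\rho_j$,
$$\hat h\ge\sum_{k,j}\hat\lambda_{kj}\,g_k\,v_j/\rho_j,\qquad\text{with equality for }z\in A.$$

By T3, $\sum_{i\in O}v_j(Z_i)\ge c_1n\rho_j/2$ for all $j$, except with probability at most $Ne^{-c_1n\delta/8}\le\varepsilon$. On that event, (A.2) gives
$$n\ge\sum_{i\in O}\hat H(1|Z_i)\ge\frac{c_1n}2\sum_{k,j}\hat\lambda_{kj}.$$
So $\hat h1_A$ lies in the class $\mathcal F$ of nonnegative combinations of the $N$ functions $1_Ag_kv_j/\rho_j$ with total weight at most $2/c_1$.

Each of these functions is bounded by $m/\delta$ and has mean at most $1/c_0$ at $(V,Z)$. Its second moment is thus at most $m/(c_0\delta)$, and T2 gives $\mathcal R(\mathcal F)\le C\varepsilon$. Apply Lemma 1 with an $h^*$ in the model for which $K(h^*)\le K_n+1/n$, and note that $n^{-1/2}\le\varepsilon$.

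(ii) Pass to a subsequence on which $P\{nD(Z)\le\eta_n\}\ge p>0$, and on which $m$ is constant or tends to infinity. Since $h(x|z)\le H(1|z)\max_kg_k(x)$, (A.3) shows that $\hat H(1|Z_i)\ge Q_m(X_i,\xi_i)$ when $\Delta_i=1$, where
$$Q_m(x,\xi)=\frac1{\max_kg_k(x)}\max_k\frac{g_k(x)}{G_k(x)+\xi}.$$
Let $M=1+1/c_0$. We claim that there are an interval $\mathcal T\subset(0,1)$ and a number $\xi_0\in(0,1)$ such that $Q_m(x,\xi_0)\ge M$ on $\mathcal T$ for all large $n$.

If $m$ is constant, the choice $k=1$ gives $Q_m(x,\xi)\ge(1-x)^{m-1}/(mx+\xi)$, which proves the claim. If $m\to\infty$, take $\mathcal T=[1/3,2/3]$ and $k=\lceil mx+M\{mx(1-x)\}^{1/2}\rceil$. By the local and integral de Moivre–Laplace theorems, uniformly on $\mathcal T$,
$$\frac{g_k(x)}{\max_{k'}g_{k'}(x)}\to e^{-M^2/2},\qquad G_k(x)\to1-\Phi(M)\le\frac{e^{-M^2/2}}{M\sqrt{2\pi}},$$
where $\Phi$ is the normal distribution function. The claim holds with $\xi_0=1-\Phi(M)$, because $\sqrt{2\pi}>2$.

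Since $\int_0^1h_0\le1/c_0$, we have $e(Z_i)=1$ whenever $\Delta_i=1$, $X_i\in\mathcal T$ and $\xi_i\le\xi_0$. By (A.4) and Markov's inequality,
$$R_{\rm fit}\ge p\,c_0c_1|\mathcal T|(1-\eta_n/\xi_0),$$
which stays away from zero. ∎

The next lemma evaluates the depth. Put
$$D_j(v)=E\min\{1,e^vb_j(Z)\},\qquad \Lambda_j(v)=\min_{0\le s\le1}\{sv+\log Eb_j(Z)^s\}.$$

**Lemma 2.** *For fixed $m$ and under (IV), uniformly in $j$ and $v\in\mathbb R$,*
$$\Lambda_j(v)-C\sqrt d\le\log D_j(v)\le\Lambda_j(v).$$
*Consequently, for all $z$,*
$$0\le-\log D(z)-\max_{0\le s\le1}\sum_{r=1}^d\psi_s(z_r)\le C\sqrt d.\tag{A.5}$$

**Proof.** The upper bound on $D_j$ follows from $\min(1,x)\le x^s$.

For the lower bound, let $S=v+\log b_j(Z)$, let $s$ attain the minimum, and let $E_s$ denote expectation under the law tilted by $e^{sS}$. By Jensen's inequality,
$$D_j(v)=e^{\Lambda_j(v)}E_se^{-sS_+-(1-s)S_-}\ge\exp\{\Lambda_j(v)-sE_sS_+-(1-s)E_sS_-\}.$$
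The coordinates remain independent under the tilt, with densities $B_k^s/\int B_k^s\,d\mu\le1/\pi_k$ relative to $\mu$. So $\mathrm{Var}_sS\le Cd$ by (IV).

The derivative of the minimized function at $s$ is $E_sS$. If $s>0$, then $E_sS\le0$, and hence $E_sS_+\le C\sqrt d$. If $s<1$, then $E_sS\ge0$, and hence $E_sS_-\le C\sqrt d$. This proves the lower bound.

For (A.5), use $D(z)=\min_jD_j\{-\log b_j(z)\}$ and interchange the maxima over $j$ and $s$. For each $s$, the maximum over $j$ is taken coordinatewise. ∎

**Proof of Theorem 2.** (i) The function $s\mapsto\psi_s(x)$ vanishes at zero. It is Lipschitz with constant $\max_k|\log B_k(x)|+C$, which belongs to $L^2(\mu)$. Writing $\dot\psi_s$ for its derivative, we get
$$E\sup_s\Big|\sum_r\psi_s(Z^{(r)})-d\int\psi_s\,d\mu\Big|\le\int_0^1\{d\,\mathrm{Var}_\mu\dot\psi_s\}^{1/2}ds\le C\sqrt d.$$
By (A.5), $-\log D(Z)=\kappa d+O_P(\sqrt d)$.

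Let $\omega=(\log n-\kappa d)/\sqrt d$. If $\omega\to\infty$, take $\delta=\exp(-\kappa d-\omega\sqrt d/2)$. Then $P\{D(Z)<\delta\}\to0$ and $n\delta=e^{\omega\sqrt d/2}$, while $\log N=O(d)$ and $K_n=0$. Theorem 1(i) gives consistency.

Conversely, suppose that $\omega\le x<\infty$ along a subsequence. Let $s_*$ attain $\kappa$. Since $\kappa>0$, we have $s_*>0$. The function $\psi_{s_*}$ lies between $-\log m$ and $-\log\min_k\pi_k$. Its level sets are finite, so its variance under the nonatomic law $\mu$ is positive. By (A.5),
$$P\{nD(Z)\le e^{-\sqrt d}\}\ge P\Big\{\sum_r\psi_{s_*}(Z^{(r)})\ge\kappa d+(x+1)\sqrt d\Big\}.$$
The right side has a positive limit by the central limit theorem, and Theorem 1(ii) applies.

(ii) We first show that the subjects in $O$ receive little fitted hazard. By (A.5) and Hoeffding's inequality for $\psi_{s_*}$, we have $nD(Z)\le e^{-cd}$ except with probability $e^{-cd}$, for large $d$. Thus (A.4) gives $E\min(1,\xi_i)\le n^{-c}$.

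Combining (A.1) with (A.3) for $k=m$ gives $\hat H(X_i|Z_i)\ge X_i^m/(X_i^m+\xi_i)$ when $\Delta_i=1$. By (A.2),
$$\sum_{i\in O}\hat H(1|Z_i)\le\sum_i\Delta_i\{1-\hat H(X_i|Z_i)\}\le\sum_i\frac{\Delta_i\xi_i}{X_i^m+\xi_i}.$$
For any $x\in(0,1)$, splitting on $X_i\le x$ shows that each term on the right has mean at most $x/c_0+n^{-c}x^{-m}$. Take $x=n^{-c/(m+1)}$, and put
$$\Gamma_j=\sum_k\hat\gamma_{kj},\qquad u_j=\Gamma_j\sum_{i\in O}b_j(Z_i).$$
By Markov's inequality, there is $c_2>0$ such that, with probability tending to one,
$$\sum_ju_j=\sum_{i\in O}\hat H(1|Z_i)\le n^{1-c_2}.\tag{A.6}$$

We now transfer this bound to a new subject. For large $n$, choose the nonrandom number $t_j$ so that $D_j(t_j)=d^2/n$. By T3, except with probability $m^de^{-c_1d^2/8}\to0$,
$$e^{t_j}\sum_{i\in O}b_j(Z_i)\ge\sum_{i\in O}\min\{1,e^{t_j}b_j(Z_i)\}\ge c_1d^2/2\ge1\quad\text{for all }j.$$
On this event $\Gamma_j\le u_je^{t_j}$.

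Let $s_j$ attain $\Lambda_j(t_j)$. By Lemma 2, $\Lambda_j(t_j)\le-\{1-o(1)\}\log n$ uniformly in $j$. Since $D_j(t_j)\le e^{t_j}$, we have $t_j\ge-\log n$. Jensen's inequality then gives
$$\Lambda_j(t_j)\ge s_j\{t_j+E\log b_j(Z)\}\ge-s_j(\log n+Cd).$$
As $d=O(\log n)$, it follows that $s_j\ge s_0$ for a constant $s_0>0$. With $E_Z$ denoting expectation over the new $Z$ only,
$$E_Z\min\{1,\hat H(1|Z)\}\le\sum_jE_Z\{\Gamma_jb_j(Z)\}^{s_j}\le\sum_ju_j^{s_j}e^{\Lambda_j(t_j)}\le n^{-1+o(1)}\sum_j(u_j+u_j^{s_0}).$$
At most $n$ of the $u_j$ are nonzero, so Hölder's inequality and (A.6) give $\sum_ju_j^{s_0}\le n^{1-c_2s_0}$. The right side therefore tends to zero. ∎

**Proof of Theorem 3.** Let $\bar b_j=Eb_j(Z)$, and let $J$ be a random index with $P(J=j|Z)=b_j(Z)$. The pairs $(J_r,Z^{(r)})$ are i.i.d. Hence
$$Y=\log\{b_J(Z)/\bar b_J\}$$
is a sum of $d$ i.i.d. variables with mean $\mathcal I$. Their variance is finite, and it is positive because $\mu$ is nonatomic. Let $\omega=(\log n-\mathcal Id)/\sqrt d$.

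Suppose that $\omega\to\infty$, and put $\lambda=ne^{-\omega\sqrt d/2}$. Split $b_j=b_j'+b_j''$, where $b_j'=b_j1(b_j\le\lambda\bar b_j)$. Then $E(b_j')^2\le\lambda\bar b_j^2$ and $\sum_jEb_j''=P(Y>\log\lambda)$. For the class $\mathcal F$ of hazards with coefficients in $[0,L]$,
$$\mathcal R(\mathcal F)\le Lm^2\sum_j\big[\{E(b_j')^2/n\}^{1/2}+Eb_j''\big]\le Lm^2\{(\lambda/n)^{1/2}+P(Y>\log\lambda)\}\to0.$$
Lemma 1, with $A=(0,1)^d$ and $h^*=h_0$, gives consistency.

Conversely, let $\omega$ be bounded above along a subsequence, and put $\lambda=ne^{\sqrt d}$. By the central limit theorem, $P(Y>\log\lambda)\ge p>0$ eventually along it. Define
$$\mathcal J_i=\{j:b_j(Z_i)>\lambda\bar b_j\},\qquad w_i(z)=\sum_{j\in\mathcal J_i}b_j(z).$$
Then $Ew_i(Z_i)\ge p$, while $Ew_i(Z_l)=E\sum_{j\in\mathcal J_i}\bar b_j\le1/\lambda$ for $l\ne i$.

Obtain $h'$ from $h_0$ by halving all coefficients with $j\in\bigcup_{i\in O}\mathcal J_i$. No cumulative hazard increases, and that of a subject $i\in O$ decreases by at least $(am/2)w_i(Z_i)\ge aw_i(Z_i)$. For a subject $l$ with an event, we have $h'/h_0\ge1/2$ and $h_0\ge am$, so at $(X_l,Z_l)$
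$$\log\frac{h_0}{h'}\le\frac{2(h_0-h')}{h_0}\le\frac La\sum_{i\ne l}w_i(Z_l).$$
Since $h'$ is feasible,
$$n^{-1}E\{l_n(\hat h_L)-l_n(h_0)\}\ge ac_1p-(L/a)e^{-\sqrt d}.$$

On the other hand,
$$\ell_i(\hat h_L)-\ell_i(h_0)\le C\sup_t|\hat h_L(t|Z_i)-h_0(t|Z_i)|\le Ce(Z_i).$$
The last step uses the equivalence of norms on polynomials of degree below $m$, and the bound $mL$ on both hazards. Hence $R_{\rm fit}$ stays away from zero along the subsequence. ∎

**Proof of Theorem 4.** *Sufficiency.* We first show that the members of $\mathcal H$ have a gradient bound free of $d$. Fix $h\in\mathcal H$ and $t$, and regard $f=h(t|\cdot)$ as a function of $x_r=\log\{z_r/(1-z_r)\}$. Since the coefficients are nonnegative,
$$\log f+(m-1)\sum_r\log(1+e^{x_r})$$
is the logarithm of a nonnegative combination of exponentials of linear forms, and so is convex. The Hessian of $\log f$ is therefore at least $-m/4$ times the identity. For every $v\in\mathbb R^d$,
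$$2\log(1/c_0)\ge\log f(x+v)-\log f(x)\ge v^T\nabla\log f(x)-m|v|^2/8.$$
Taking $v=4\nabla\log f(x)/m$ gives $|\nabla\log f|^2\le m\log(1/c_0)$. In the original variables,
$$\sum_r\{z_r(1-z_r)\,\partial f/\partial z_r\}^2\le C.\tag{A.7}$$

For polynomials $\chi$ of degree below $m$, we have $\mathrm{Var}_\mu\chi\le C\int\{x(1-x)\chi'(x)\}^2d\mu$, because both quadratic forms vanish exactly on the constants. Let $\chi_0=1,\chi_1,\dots,\chi_{m-1}$ be orthonormal polynomials for $\mu$. Expand $f=\sum_\nu f_\nu\prod_r\chi_{\nu_r}(z_r)$, and let $|\nu|$ count the nonzero entries of $\nu$. With $\mathrm{Var}_r$ denoting variance in the $r$th coordinate, (A.7) gives
$$\sum_\nu|\nu|f_\nu^2=\sum_rE\,\mathrm{Var}_rf\le C.$$
So the terms with $|\nu|>q$ have total squared norm at most $C/q$.

In $L^2(dt\times\mu^d)$, the class $\mathcal H$ thus lies within $(C/q)^{1/2}$ of a ball of radius $1/c_0$ in a space of dimension at most $m(md)^q$. For $\eta\in(0,1)$ and $q=\lceil C/\eta^2\rceil$, covering this ball yields an $\eta$-net $\mathcal F\subset\mathcal H$ with $\log|\mathcal F|\le C_\eta d^q$.

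Let $\tilde h$ maximize $l_n$ over $\mathcal F$. The point $h^*$ of the net nearest to $h_0$ satisfies
$$K(h^*)=E\int_0^1yh_0\,\phi(h^*/h_0-1)\,dt\le C\eta^2.$$
Lemma 1 and T2 give, uniformly,
$$R_{\rm fit}+R_{\rm new}\le C\{\eta^2+C_\eta(d^q/n)^{1/2}\}^{1/2}.$$
If $\log d=o(\log n)$, then $d^q/n\to0$ for every fixed $q$. Letting $\eta\to0$ slowly proves sufficiency.

*Necessity.* If $\log d$ is not $o(\log n)$, then $n\le d^{q-1}$ along a subsequence, for some fixed integer $q$. Take $W\equiv1$, and let $J$ be as in the proof of Theorem 3. Put $\theta(k)=(k-EJ_1)/(\mathrm{Var}\,J_1)^{1/2}$. Since $E(J_1|Z)=1+(m-1)Z^{(1)}$, the centered variable $E\{\theta(J_1)|Z\}$ has $L^2$ norm $\rho>0$.

Let $M=\binom dq$. For signs $\epsilon_S$ indexed by the $q$-element subsets $S$ of $\{1,\dots,d\}$, define
$$U_\epsilon(j)=M^{-1/2}\sum_S\epsilon_S\prod_{r\in S}\theta(j_r).$$
In the expansion of $EU_\epsilon(J)^4$, a quadruple of subsets contributes only if each index in it appears at least twice. There are $O(d^{2q})=O(M^2)$ such quadruples, so $EU_\epsilon(J)^4\le C$. Let $U_\epsilon^B$ be $U_\epsilon$ clipped to $[-B,B]$. Then $\|U_\epsilon(J)-U_\epsilon^B(J)\|_2\le C/B$.

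Choose at least $2^{M/8}$ sign vectors as in T4. By orthogonality, any two of them satisfy
$$\|E\{U_\epsilon(J)-U_{\epsilon'}(J)|Z\}\|_2\ge\rho^q/\sqrt2.$$
For a large fixed $B$, the clipped versions satisfy the same inequality with $\rho^q/2$ on the right. Define
$$h_\epsilon(t|z)=1+\frac{1-c_0}B\sum_jU_\epsilon^B(j)\,b_j(z).$$
Its coefficients are $\{1+(1-c_0)U_\epsilon^B(j)/B\}/m>0$, and its values lie in $[c_0,2-c_0]$. So $h_\epsilon\in\mathcal H$.

These hazards are bounded and are separated by a constant in $L^2(\mu^d)$. They are therefore separated by a constant in the pseudometric $E_Z\min\{1,\int|h-h'|\,dt\}$. The divergence between the laws of any two of the samples is at most $Cn=o(M)$. By Fano's inequality, every estimator has $R_{\rm new}\ge c$ at some $h_\epsilon$, for large $n$ in the subsequence. ∎

**Proof of Corollary 1.** By Chebyshev's inequality, a $\mathrm{Bin}(m-1,x)$ law puts mass at least $3/4$ on at most $3\sqrt m$ integers. Hence $\max_kB_k(x)\ge1/(4\sqrt m)$. Since $Eb_j(Z)\le(C_0/m)^d$,
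$$D(z)\le\min_j\frac{Eb_j(Z)}{b_j(z)}\le\Big(\frac{4C_0}{\sqrt m}\Big)^d.$$
If $m^d\ge n^{2+\eta}$, then $n\sup_zD(z)\to0$, and Theorem 1(ii) applies.

For the other direction, let $\zeta(x)=\min(x,1-x)$. Within distance $\zeta(x)/(2\sqrt m)$ of $x$, we have $|(\log B_k)''|\le4m/\zeta(x)^2$. On the side of $x$ where the linear Taylor term of $\log B_k$ is nonnegative, $B_k\ge e^{-1/2}B_k(x)$ over that distance. Using $\min(1,\prod x_r)\ge\prod\min(1,x_r)$, we obtain
$$D(z)\ge\prod_r\frac{\zeta(z_r)}{4C_0\sqrt m}.$$

Choose $\alpha>0$ with $(1/2+\alpha)(2-\eta)<1$, and put $\delta=(4C_0m^{1/2+\alpha})^{-d}$. Markov's inequality for $\prod_r\zeta(Z^{(r)})^{-1/2}$ gives
$$P\{D(Z)<\delta\}\le(Cm^{-\alpha/2})^d=o(1/\log m).$$
If $m^d\le n^{2-\eta}$, then also $m(\log N)/\delta=m^{\{1/2+\alpha+o(1)\}d}=o(n)$. Theorem 1(i) completes the proof. ∎
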